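# On the Suprema of Processes with Given Increments and the Rademacher Complexity of Linear Hypothesis Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaining bounds the supremum of a process from above using only the law of each increment. The known matching lower bounds rely on the whole joint law. We show that the joint law is not needed. We bound the expected supremum of an arbitrary process from below, with an optimal constant, in terms of the characteristic functions of its increments. The bound is tight, up to a universal factor, for all Gaussian and Bernoulli processes. In particular, Talagrand's majorizing measure theorem holds for every process with Gaussian increments. As applications, we determine the empirical Rademacher complexity of $\ell_p$-bounded linear predictors up to constants independent of $p$, and show that $O(\log d)$-wise independent signs preserve it up to constants in dimension $d$.

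## 1. Introduction

Data-dependent guarantees for linear predictors are usually stated in terms of Rademacher complexity (Bartlett and Mendelson, 2002). Let $\mathcal F_p$ be the set of linear functions with weight vector of $\ell_p$-norm at most $W$, and let $\mathbf X$ be the matrix whose columns are the $m$ sample points. Awasthi, Frank and Mohri (2020) showed that
$$\frac{W}{\sqrt2\,m}\|\mathbf X^\top\|_{2,p^*}\le\widehat{\mathfrak R}_S(\mathcal F_p)\le\frac{\sqrt{p^*}\,W}{m}\|\mathbf X^\top\|_{2,p^*},\tag{1}$$
where $p^*$ is the conjugate of $p$. They drew attention to the gap that opens as $p\to1$.

Their proof examines one feature at a time, and no such argument can close the gap. Suppose that each of $e^{p^*}$ features is the indicator of a long block of sample points, all blocks having the same length. The left side of (1) gives the right order if the blocks coincide, and the right side does if they are disjoint. The Rademacher sum of a single feature has the same law in both cases.

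This raises the question of what can be deduced from two features at a time. More generally, what do the laws of the increments $Y_s-Y_t$ say about $\mathbb E\sup_tY_t$? They are all that chaining needs for an upper bound. The matching lower bounds of Talagrand (1987) and of Bednorz and Latała (2014) rest on comparison and concentration theorems, which involve the entire process.

Our main result is a lower bound that holds for every process and uses only the laws of its increments. It loses only a universal factor for Gaussian and Bernoulli processes, so the lower bounds for these processes extend to all processes with the same increments. A version for soft maxima closes the gap in (1).

Section 2 fixes the notation. Section 3 states the results and compares them with earlier work. The proofs are in Appendices A to E.

## 2. Preliminaries

The letters $c,C$ denote positive universal constants, and $\mathrm i=\sqrt{-1}$. The vector $\boldsymbol\sigma$ is uniform on $\{-1,+1\}^m$. We write $q=p^*$ and denote the rows of $\mathbf X$ by $\mathbf a_1,\dots,\mathbf a_d\in\mathbb R^m$. Thus $\|\mathbf X^\top\|_{2,q}$ is the $\ell_q$-norm of $(\|\mathbf a_j\|_2)_j$ and, by duality,
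$$\widehat{\mathfrak R}_S(\mathcal F_p)=\frac Wm\,\mathbb E\|\mathbf X\boldsymbol\sigma\|_q .$$

Entropy and mutual information are denoted by $H$ and $I$. If a random vector $\mathbf v$ is a function of a finitely valued variable $\zeta$, the Donsker–Varadhan inequality and rescaling give
$$\mathbb E[\mathbf v\cdot\boldsymbol\sigma]\le I(\zeta;\boldsymbol\sigma)+\tfrac12\mathbb E\|\mathbf v\|_2^2,\qquad \mathbb E[\mathbf v\cdot\boldsymbol\sigma]\le\sqrt{2I(\zeta;\boldsymbol\sigma)\,\mathbb E\|\mathbf v\|_2^2}.\tag{2}$$

Unless stated otherwise, $T$ is a finite set and $\mu$ is a probability distribution on $T$. The *rate* of a cost $\psi\colon T\times T\to[0,\infty]$ is
$$\mathsf R_\mu(\psi)=\min_{\tau\sim\mu,\ \tau'\sim\mu}\big\{I(\tau;\tau')+\mathbb E\,\psi(\tau,\tau')\big\},$$
where the minimum is over couplings and $0\cdot\infty=0$. We use two costs. For a process $Y=(Y_t)_{t\in T}$, let
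$$\varphi_{st}(\lambda)=\mathbb E\,e^{\mathrm i\lambda(Y_s-Y_t)},\qquad \mathsf R^Y_\mu(\lambda)=\mathsf R_\mu\big((s,t)\mapsto-\log|\varphi_{st}(\lambda)|\big).$$
For a family $A=(\mathbf a_t)_{t\in T}$ of vectors in $\mathbb R^m$, let
$$\rho_\lambda(s,t)=\frac12\sum_{i=1}^m\sin^2\big(\lambda(a_{si}-a_{ti})\big),\qquad \mathsf Q^A_\mu(\lambda)=\mathsf R_\mu(\rho_\lambda).$$
By compactness, the minima are attained and both rates are lower semicontinuous in $(\mu,\lambda)$.

The *Bernoulli process* of $A$ is $(\mathbf a_t\cdot\boldsymbol\sigma)_{t\in T}$. Since $|\cos x|\le e^{-\frac12\sin^2x}$, it satisfies $|\varphi_{st}(\lambda)|\le e^{-\rho_\lambda(s,t)}$. We write $b(A)=\mathbb E\max_t\mathbf a_t\cdot\boldsymbol\sigma$, and $\Delta$ for the Euclidean diameter of $A$. The independent coupling gives $\mathsf Q^A_\mu(\lambda)\le\lambda^2\Delta^2/2$.

Finally, for $\beta\in(0,\infty]$ define
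$$\Phi_\beta(Y,\mu)=\sup_{\tau\sim\mu}\Big\{\mathbb E\,Y_\tau-\frac1\beta I(\tau;Y)\Big\},\qquad k_\beta(\lambda)=\frac{\pi}{4\beta^2\sinh^2\big(\frac{\pi\lambda}{2\beta}\big)},\qquad k_\infty(\lambda)=\frac1{\pi\lambda^2}.$$
The supremum is over couplings of $\tau$ with $Y$. Note that $k_\beta\uparrow k_\infty$ as $\beta\to\infty$, and that $k_\beta(\lambda)\ge1/(7\lambda^2)$ for $\lambda\le\beta$.

## 3. Suprema and Rademacher Complexity from Increments

Our main theorem assumes nothing about the process beyond a zero mean.

**Theorem 1.** *For every centered process $(Y_t)_{t\in T}$ and every $\mu$,*
$$\mathbb E\max_tY_t\ \ge\ \frac1\pi\int_0^\infty\mathsf R^Y_\mu(\lambda)\,\frac{d\lambda}{\lambda^2},\tag{3}$$
*and the constant $1/\pi$ is optimal. Furthermore, for every $\beta\in(0,\infty]$ and every event $B$ of probability $e^{-u}>0$,*
$$\Phi_\beta(Y,\mu)\ge\int_0^\infty\mathsf R^Y_\mu(\lambda)\,k_\beta(\lambda)\,d\lambda,\tag{4}$$
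$$\mathbb E\big[\max_tY_t-\min_tY_t\,\big|\,B\big]\ge\frac1\pi\int_0^\infty\big(\mathsf R^Y_\mu(\lambda)-u\big)_+\frac{d\lambda}{\lambda^2}.\tag{5}$$

The proof is in Appendix A. The next bound, proved in Appendix B, shows that (3) is tight for Bernoulli processes when $\mu$ is the law of the maximizer.

**Proposition 2.** *For every family $A$ and every coupling of $\tau\sim\mu$ with $\boldsymbol\sigma$,*
$$\mathbb E[\mathbf a_\tau\cdot\boldsymbol\sigma]\le110\int_0^\infty\min\big\{I(\tau;\boldsymbol\sigma),\,\mathsf Q^A_\mu(\lambda)\big\}\frac{d\lambda}{\lambda^2}.$$

Together they give a comparison theorem. Its hypothesis holds with $\eta=0$ whenever each $Y_s-Y_t$ has the law of $(\mathbf a_s-\mathbf a_t)\cdot\boldsymbol\sigma$.

**Theorem 3.** *Let $Y$ be a centered process and $A$ a family with $\Delta>0$ such that*
$$|\varphi_{st}(\lambda)|\le e^{-\rho_\lambda(s,t)}+\eta\qquad\text{for all }s,t\in T,\ \lambda>0.\tag{6}$$

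*(i) If $\eta=0$, then for all real numbers $(h_t)_{t\in T}$,*
$$\mathbb E\max_t\,(Y_t+h_t)\ge\mathbb E\max_t\Big(\frac{\mathbf a_t\cdot\boldsymbol\sigma}{350}+h_t\Big).$$

*(ii) There is a universal $c_0>0$ such that, if $\eta\le c_0|T|^{-2}$, then*
$$\mathbb E\max_tY_t\ge\frac{b(A)}{800},\qquad\mathbb P\Big[\max_tY_t-\min_tY_t\le\frac{b(A)}{1600}\Big]\le e^{-c\,b(A)^2/\Delta^2}.$$

For Gaussian increments the conclusion is two-sided.

**Corollary 4.** *(i) Let $G$ be a centered Gaussian process on a countable set. Let $Y$ be any centered process such that $Y_s-Y_t$ has the law of $G_s-G_t$ for each pair $s,t$. Then*
$$\tfrac1{350}\,\mathbb E\sup_tG_t\le\mathbb E\sup_tY_t\le C\,\mathbb E\sup_tG_t .$$
*The process $Y$ is almost surely bounded if $\mathbb E\sup_tG_t<\infty$, and almost surely unbounded otherwise.*

*(ii) Let $\mathbf z$ be a centered random vector in $\mathbb R^m$ with $|\mathbb E\,e^{\mathrm i\mathbf u\cdot\mathbf z}|\le e^{-\|\mathbf u\|_2^2/2}$ for all $\mathbf u$, and let $\mathbf g$ be standard Gaussian. Then $\mathbb Ef(\mathbf z)\ge\mathbb Ef(\mathbf g/350)$ for every convex $f\colon\mathbb R^m\to\mathbb R$.*

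Both results are proved in Appendix C.

We now return to linear predictors. For $p\ge2$, the two sides of (1) already agree up to $\sqrt2$. For $1\le p\le2$, index the signed features by $T=\{1,\dots,d\}\times\{-1,+1\}$, with $\mathbf a_{(j,s)}=s\,\mathbf a_j$. Given $\mu$, let $A_\mu$ be the family $(\mu_t^{-1/q}\mathbf a_t)$ indexed by the support of $\mu$. Define
$$\Psi_q(\mathbf X)=\sup_\mu\int_0^\infty\min\big\{q,\ \mathsf Q^{A_\mu}_\mu(\lambda)\big\}\frac{d\lambda}{\lambda^2}.$$

**Theorem 5.** *For all $1\le p\le2$, all $m$ and $d$, and every sample,*
$$c\,\frac Wm\,\Psi_{p^*}(\mathbf X)\le\widehat{\mathfrak R}_S(\mathcal F_p)\le C\,\frac Wm\,\Psi_{p^*}(\mathbf X).$$

The proof is in Appendix D. The last result, proved in Appendix E, shows how little of the law of $\boldsymbol\sigma$ this quantity depends on.

**Theorem 6.** *Let $1\le q\le\infty$.*

*(i) If each pair of coordinates of a random vector $\mathbf y\in\mathbb R^d$ has the law of the corresponding pair of coordinates of $\mathbf X\boldsymbol\sigma$, then $\mathbb E\|\mathbf y\|_q\ge\frac1{350}\mathbb E\|\mathbf X\boldsymbol\sigma\|_q$.*

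*(ii) If $\boldsymbol\xi\in\{-1,+1\}^m$ has $k$-wise independent uniform coordinates with $k\ge C\log(2d)$, then*
$$c\,\mathbb E\|\mathbf X\boldsymbol\sigma\|_q\le\mathbb E\|\mathbf X\boldsymbol\xi\|_q\le C\,\mathbb E\|\mathbf X\boldsymbol\sigma\|_q .$$

### 3.1 Discussion

Theorem 1 is an uncertainty principle. The values $Y_t$, weighted by $\mu$, form a random measure on the line. The second moment of its Fourier transform depends only on the increments. If that transform is small over a range of frequencies, the measure cannot be supported on a short interval.

The Gibbs variational principle gives a convenient weaker form of the rate:
$$\mathsf R^Y_\mu(\lambda)\ge-\log\sum_{s,t}\mu_s\mu_t|\varphi_{st}(\lambda)|.\tag{7}$$
For example, suppose that $|\varphi_{st}(\lambda)|\le e^{-(a\lambda)^\alpha}$ for all $s\ne t$, and let $\mu$ be uniform. The right side of (7) is at least $\log(|T|/2)$ once $\lambda\ge(\log|T|)^{1/\alpha}/a$. Hence
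$$\mathbb E\max_tY_t\ge\frac a\pi\,\frac{\log(|T|/2)}{(\log|T|)^{1/\alpha}}.$$
This is Sudakov's minoration for $\alpha=2$, and its analogue for stable processes when $1<\alpha<2$.

Characteristic functions cannot be replaced by moments known up to constants. If $g$ is a standard Gaussian independent of the signs $\sigma_t$, then the increments of $Y_t=g\sigma_t$ have all their $L_r$-norms, $r\ge1$, comparable to those of $g$. Yet $\mathbb E\max_tY_t\le1$.

The upper bound in (1) is recovered from Theorem 5, up to a constant, by the independent coupling. That coupling gives $\mathsf Q_\mu^{A_\mu}(\lambda)\le2\lambda^2\|\mathbf X^\top\|_{2,q}^2$, by (12) below. The diagonal coupling gives $\mathsf Q_\mu^{A_\mu}\le\log(2d)$. Therefore
$$\Psi_q(\mathbf X)\le2\sqrt{2\min\{q,\log(2d)\}}\ \|\mathbf X^\top\|_{2,q}.$$
The couplings between these two extremes account for correlations among features. We do not claim that $\Psi_q$ is easy to compute.

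The order $\log d$ in Theorem 6(ii) is necessary for $q=\infty$. Let $m=Lk$. By Carathéodory's theorem, some $k$-wise independent distribution is supported on at most $d=\lfloor(eL)^k\rfloor$ sign vectors. Take these as the rows of $\mathbf X$, padded with zero rows. Then $\|\mathbf X\boldsymbol\xi\|_\infty=m$, while $\mathbb E\|\mathbf X\boldsymbol\sigma\|_\infty\le\sqrt{2m\log(2d)}$. The ratio tends to infinity with $L$, although $k\ge\log d/\log(eL)$.

### 3.2 Comparison with Previous Work

The closest predecessor of Theorem 1 is the work of Berman (1969, 1984). He used the second moment of the Fourier transform of an occupation measure to prove that a process has an analytic local time and is therefore unbounded. That idea is his, and it gives sufficient conditions for unboundedness. We make it quantitative through the logarithmic integral of an analytic function. We make it sharp by applying it after the lifting to type classes introduced by Liu (2025); see also van Handel (2025).

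Rate-distortion integrals are known to characterize Gaussian suprema (Liu, 2025; Zadik, 2026), and truncated ones characterize their soft versions (Liu, 2026; Chu and Raginsky, 2026). Liu and Zadik (2026) obtained such a characterization for Bernoulli processes, with a capped square in place of our squared sine. The case $p=1$ of Theorem 5 is thus a variant of their theorem, and the new part of Theorem 5 is its uniformity over $1<p\le2$. Proposition 2 is close to their upper bound and to the information-theoretic chaining of Asadi, Abbe and Verdú (2018). Its additional difficulty is that our cost is periodic.

The lower bounds in these papers, and the short proof of the Bernoulli theorem by Bednorz, Martynek and Meller (2026), concern processes that are exactly Gaussian or Bernoulli. Pathak and Zhivotovskiy (2026) extend the majorizing measure lower bound to random vectors whose translates have quadratically bounded relative entropy, which is again a condition on the joint law. We know of no earlier version of these sharp lower bounds that assumes only the laws of the increments, or even all two-dimensional marginals.

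Corollary 4(ii) is a lower counterpart of the theorem of van Handel (2025) that a subgaussian vector is dominated in the convex order by a multiple of a Gaussian vector.

## 4. Conclusion

The laws of the increments of a process suffice for sharp lower bounds on Gaussian and Rademacher averages. The same inequality determines the Rademacher complexity of linear hypothesis sets uniformly in $p$. We leave two questions open. Can the inequality of Theorem 6(i) be reversed up to a constant? Do the $r$-dimensional marginals of a Gaussian process determine its expected supremum, among all processes, up to a factor that tends to one as $r\to\infty$?

## Appendix A. Proof of Theorem 1

We first prove a deterministic inequality, then apply it to sums of independent copies of the process, and finally pass to the limit.

### A.1 An inequality for Laplace transforms

**Lemma 7.** *Let $\nu$ be a finitely supported probability measure on $\mathbb R$, and let $Z(z)=\int e^{zy}\,d\nu(y)$. For $0<\beta<\infty$,*
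$$\frac1\beta\log Z(\beta)-Z'(0)\ge\int_0^\infty\log\frac1{|Z(\mathrm i\lambda)|^2}\,k_\beta(\lambda)\,d\lambda.$$

*Proof.* We use Hirschman's form of the three-lines lemma (Grafakos, 2014, Lemma 1.3.8). If $f$ is bounded and analytic on the strip $0\le\operatorname{Re}z\le1$, then for $0<\theta<1$,
$$\log|f(\theta)|\le\frac{\sin\pi\theta}2\int_{\mathbb R}\Big[\frac{\log|f(\mathrm iy)|}{\cosh\pi y-\cos\pi\theta}+\frac{\log|f(1+\mathrm iy)|}{\cosh\pi y+\cos\pi\theta}\Big]dy.$$
Take $f(z)=Z(\beta z)Z(\beta)^{-z}$. Since $|f(1+\mathrm iy)|\le1$, the second term can be dropped. Multiplying by $-1/(\beta\theta)$ gives
$$\frac{\log Z(\beta)}\beta-\frac{\log Z(\beta\theta)}{\beta\theta}\ge\frac{\sin\pi\theta}{2\beta\theta}\int_{\mathbb R}\frac{-\log|Z(\mathrm i\beta y)|}{\cosh\pi y-\cos\pi\theta}\,dy.$$
The integrand is nonnegative, so Fatou's lemma applies as $\theta\downarrow0$. The claim follows from $\cosh\pi y-1=2\sinh^2(\pi y/2)$, the substitution $\lambda=\beta y$, and the evenness of $|Z(\mathrm i\lambda)|$. ∎

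### A.2 Lifting

Fix $\beta<\infty$, and let $\widetilde Y$ have the law of $Y$ conditioned on $B$. Choose distributions $\mu_n\to\mu$ whose weights are multiples of $1/n$. Let $T_n\subset T^n$ be the set of sequences with empirical distribution $\mu_n$. For independent copies $\widetilde Y^1,\dots,\widetilde Y^n$, put
$$U_{\mathbf t}=\sum_{l=1}^n\widetilde Y^l_{t_l},\qquad Z_n(z)=\frac1{|T_n|}\sum_{\mathbf t\in T_n}e^{zU_{\mathbf t}}.$$
We estimate the expectations of the three terms of Lemma 7 for $Z_n$.

*The derivative.* By linearity, $\mathbb EZ_n'(0)=n\sum_t\mu_n(t)\,\mathbb E\widetilde Y_t$.

*The real argument.* Given the copies, draw $\boldsymbol\tau\in T_n$ with probability proportional to $e^{\beta U_{\boldsymbol\tau}}$. Then $\mathbb E\log Z_n(\beta)=\beta\,\mathbb EU_{\boldsymbol\tau}-\mathbb ED$, where $D$ is the relative entropy of the conditional law of $\boldsymbol\tau$ with respect to the uniform law on $T_n$. Since the copies are independent,
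$$\mathbb ED\ge I(\boldsymbol\tau;\widetilde Y^1,\dots,\widetilde Y^n)\ge\sum_lI(\tau_l;\widetilde Y^l).$$
By permutation symmetry the $\tau_l$ have a common law, which must be $\mu_n$. Hence
$$\frac1\beta\,\mathbb E\log Z_n(\beta)\le n\,\Phi_\beta(\widetilde Y,\mu_n).$$

*The imaginary argument.* The joint law of the copies is at most $e^{nu}$ times the law of $n$ independent copies of $Y$. Expanding the square under the latter law gives
$$\mathbb E|Z_n(\mathrm i\lambda)|^2\le\frac{e^{nu}}{|T_n|^2}\sum_{\mathbf s,\mathbf t\in T_n}\prod_{l=1}^n|\varphi_{s_lt_l}(\lambda)|.$$
Group the pairs $(\mathbf s,\mathbf t)$ by their joint empirical distribution $P$, which is a coupling of $\mu_n$ with itself. We use the standard counting bounds (Cover and Thomas, 2006, Section 11.1):

- there are at most $(n+1)^{|T|^2}$ possible $P$;
- each arises from at most $e^{nH(P)}$ pairs;
- $|T_n|\ge(n+1)^{-|T|}e^{nH(\mu_n)}$.

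The mutual information of $P$ is $2H(\mu_n)-H(P)$. With $\epsilon_n=3|T|^2\log(n+1)/n$, we obtain
$$\mathbb E|Z_n(\mathrm i\lambda)|^2\le\exp\big(-n\,[\mathsf R^Y_{\mu_n}(\lambda)-u-\epsilon_n]\big).$$
By Jensen's inequality and $|Z_n(\mathrm i\lambda)|\le1$, it follows that
$$\mathbb E\log\frac1{|Z_n(\mathrm i\lambda)|^2}\ge n\big(\mathsf R^Y_{\mu_n}(\lambda)-u-\epsilon_n\big)_+ .$$

Taking expectations in Lemma 7, using Tonelli's theorem and dividing by $n$, we get
$$\Phi_\beta(\widetilde Y,\mu_n)-\sum_t\mu_n(t)\,\mathbb E\widetilde Y_t\ge\int_0^\infty\big(\mathsf R^Y_{\mu_n}(\lambda)-u-\epsilon_n\big)_+k_\beta(\lambda)\,d\lambda.\tag{8}$$

### A.3 Passing to the limit

Given any $\tau_n\sim\mu_n$ coupled with $\widetilde Y$, generate $\tau\sim\mu$ from $\tau_n$ by a maximal coupling, using fresh randomness. Then $I(\tau;\widetilde Y)\le I(\tau_n;\widetilde Y)$ and
$$|\mathbb E\widetilde Y_\tau-\mathbb E\widetilde Y_{\tau_n}|\le2\,\mathbb E\big[\max_t|\widetilde Y_t|\,1_{\tau\ne\tau_n}\big].$$
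The right side tends to zero uniformly in the choice of $\tau_n$, by integrability. Hence $\limsup_n\Phi_\beta(\widetilde Y,\mu_n)\le\Phi_\beta(\widetilde Y,\mu)$. On the right of (8) we use lower semicontinuity and Fatou's lemma. This gives
$$\Phi_\beta(\widetilde Y,\mu)-\sum_t\mu_t\,\mathbb E\widetilde Y_t\ge\int_0^\infty\big(\mathsf R^Y_\mu(\lambda)-u\big)_+k_\beta(\lambda)\,d\lambda.\tag{9}$$

The case $\beta=\infty$ follows from $\Phi_\infty\ge\Phi_\beta$ and monotone convergence. The left side of (9) is at most $\mathbb E[\max_t\widetilde Y_t-\min_t\widetilde Y_t]$, which proves (5). Taking $B$ to be the whole space proves (4), and hence (3).

For optimality, let the $Y_t$ be $N$ independent signs and let $\mu$ be uniform. Then $\mathbb E\max_tY_t\le1$, and (7) gives
$$\mathsf R^Y_\mu(\lambda)\ge-\log\big(\tfrac1N+(1-\tfrac1N)\cos^2\lambda\big).$$
As $N\to\infty$, the integral of the right side against $d\lambda/\lambda^2$ increases to $-\int_0^\infty\lambda^{-2}\log\cos^2\lambda\,d\lambda=\pi$. ∎

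## Appendix B. Proof of Proposition 2

The cost $\rho_\lambda$ sees the coordinates only modulo $\pi/\lambda$. We therefore chain the residues over dyadic frequencies and bound the resulting carries in $\ell_1$-norm.

*The chain.* Put $K=I(\tau;\boldsymbol\sigma)$ and $r(\lambda)=\min\{K,\mathsf Q^A_\mu(\lambda)\}$. Fix $\theta\in[1,2)$ and let $\lambda_j=\theta2^j$ for $j\in\mathbb Z$. We define indices $\tau_j$ that, given $\tau$, are independent of each other and of $\boldsymbol\sigma$.

- If $\mathsf Q^A_\mu(\lambda_j)\le K$, let $(\tau,\tau_j)$ be an optimal coupling for $\mathsf Q^A_\mu(\lambda_j)$, and set $I_j=I(\tau;\tau_j)$.
- Otherwise, let $\tau_j=\tau$ and set $I_j=K$.

With $D_j=\mathbb E\rho_{\lambda_j}(\tau,\tau_j)$, we have $I_j+D_j=r(\lambda_j)$ in both cases. Moreover, $I(\tau_j;\boldsymbol\sigma)\le I_j$ and
$$I(\tau_{j-1},\tau_j;\boldsymbol\sigma)\le I_{j-1}+I_j.\tag{10}$$
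Indeed, by data processing, the left side of (10) is at most $K$ and at most $I(\tau_{j-1},\tau_j;\tau)$. By conditional independence, the latter is at most $I(\tau_{j-1};\tau)+I(\tau_j;\tau)$.

*One link.* Let $[x]\in[-\pi/2,\pi/2)$ denote the residue of $x$ modulo $\pi$, taken coordinatewise for vectors. Define
$$\mathbf e_j=\big[\lambda_j(\mathbf a_\tau-\mathbf a_{\tau_j})\big],\qquad\mathbf y_j=2\mathbf e_{j-1}-\mathbf e_j .$$
Since $|[x]|\le\frac\pi2|\sin x|$, we have $\mathbb E\|\mathbf e_j\|_2^2\le\frac{\pi^2}2D_j$. The Cauchy–Schwarz inequality then gives $\mathbb E\|\mathbf y_j\|_2^2\le\frac{5\pi^2}2(D_{j-1}+D_j)$.

Because $\lambda_j=2\lambda_{j-1}$, the residue $[\mathbf y_j]$ equals $[\lambda_j(\mathbf a_{\tau_j}-\mathbf a_{\tau_{j-1}})]$. It is thus a function of $(\tau_{j-1},\tau_j)$. By (2) and (10),
$$\mathbb E[\mathbf y_j\cdot\boldsymbol\sigma]\le I_{j-1}+I_j+\tfrac12\mathbb E\|[\mathbf y_j]\|_2^2+\mathbb E\|\mathbf y_j-[\mathbf y_j]\|_1 .$$
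Each coordinate $y$ of $\mathbf y_j$ has $|y|<3\pi/2$. Either $y=[y]$, or $|y|\ge\pi/2$ and $|y-[y]|=\pi$. In both cases $\frac12[y]^2+|y-[y]|\le2y^2$. Consequently,
$$\mathbb E[\mathbf y_j\cdot\boldsymbol\sigma]\le I_{j-1}+I_j+5\pi^2(D_{j-1}+D_j)\le50\,\big(r(\lambda_{j-1})+r(\lambda_j)\big).$$

*Summing the links.* The sum telescopes:
$$\sum_{j=-J+1}^J\frac{\mathbf y_j}{\lambda_j}=\frac{\mathbf e_{-J}}{\lambda_{-J}}-\frac{\mathbf e_J}{\lambda_J}.$$
As $J\to\infty$, the last term tends to zero uniformly. For large $J$, the first term on the right equals $\mathbf a_\tau-\mathbf a_{\tau_{-J}}$. Also $I_{-J}\le r(\lambda_{-J})\le\lambda_{-J}^2\Delta^2/2\to0$, so $\mathbb E[\mathbf a_{\tau_{-J}}\cdot\boldsymbol\sigma]\to0$ by (2). Therefore
$$\mathbb E[\mathbf a_\tau\cdot\boldsymbol\sigma]\le75\sum_{j\in\mathbb Z}\frac{r(\theta2^j)}{\theta2^j}.$$
Averaging over $\theta$ with density $1/(\theta\log2)$ turns the right side into $\frac{75}{\log2}\int_0^\infty r(\lambda)\lambda^{-2}d\lambda$, and $75/\log2<110$. ∎

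## Appendix C. Proofs of Theorem 3 and Corollary 4

### C.1 Proof of Theorem 3, part (i)

Let $\tau$ maximize $\mathbf a_t\cdot\boldsymbol\sigma/350+h_t$, and let $\mu$ be its law. By (6), $\mathsf R^Y_\mu\ge\mathsf Q^A_\mu$. Since $110\pi<350$, inequality (4) and Proposition 2 give $\Phi_\infty(Y,\mu)\ge\mathbb E[\mathbf a_\tau\cdot\boldsymbol\sigma]/350$. It remains to observe that
$$\mathbb E\max_t\,(Y_t+h_t)\ge\Phi_\infty(Y,\mu)+\sum_t\mu_th_t .\qquad∎$$

### C.2 Proof of Theorem 3, part (ii)

We may assume that $\eta=c_0|T|^{-2}$ with $c_0\le1$. Put $L=\frac12\log(1/\eta)\ge\log|T|$. We first show that
$$\mathsf Q^A_\mu(\lambda)\le2\,\mathsf R^Y_\mu(\lambda)+3\sqrt\eta.\tag{11}$$

Let $\psi=\min\{\rho_\lambda,L\}$. By (6), $|\varphi_{st}(\lambda)|\le e^{-\psi(s,t)}(1+e^{-L})$, so $\mathsf R_\mu(\psi)\le\mathsf R^Y_\mu(\lambda)+e^{-L}$. Let $(\tau,\tau')$ be optimal for $\mathsf R_\mu(\psi)$. We may take it exchangeable, because $\psi$ is symmetric and mutual information is convex on couplings with fixed marginals.

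Let $\alpha$ be the probability that $\rho_\lambda(\tau,\tau')>L$. Set $\tau''=\tau$ on this event and $\tau''=\tau'$ otherwise. By exchangeability, $\tau''\sim\mu$. Furthermore,
$$I(\tau;\tau'')-I(\tau;\tau')\le H(\tau''\mid\tau')\le\alpha\log\frac e\alpha+\alpha\log|T|\le2\alpha L+e^{-L},$$
where we used $\alpha\log(e/\alpha)\le\alpha L+e^{-L}$. Also $\mathbb E\rho_\lambda(\tau,\tau'')+\alpha L=\mathbb E\psi(\tau,\tau')$. Hence $\mathsf Q^A_\mu(\lambda)\le2\mathsf R_\mu(\psi)+e^{-L}$, which gives (11).

Now let $\mu$ be the law of a maximizer of $\mathbf a_t\cdot\boldsymbol\sigma$. By Proposition 2, $\int_0^\infty\mathsf Q^A_\mu(\lambda)\lambda^{-2}d\lambda\ge b(A)/110$. Since $\mathsf Q^A_\mu(\lambda)\le\lambda^2\Delta^2/2$, we also have
$$\int_0^\infty\min\{\mathsf Q^A_\mu(\lambda),v\}\frac{d\lambda}{\lambda^2}\le\Delta\sqrt{2v}\qquad\text{for all }v\ge0 .$$
Taking $v=2u+3\sqrt\eta$ and using (11), we find
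$$\frac1\pi\int_0^\infty\big(\mathsf R^Y_\mu(\lambda)-u\big)_+\frac{d\lambda}{\lambda^2}\ge\frac1{2\pi}\Big(\frac{b(A)}{110}-\Delta\sqrt{4u+6\sqrt\eta}\Big)\ge\frac{b(A)}{800}-\frac{\Delta\sqrt u}\pi .$$
The last step holds for $c_0$ small enough, because Khintchine's inequality gives $\Delta\le2\sqrt2\,b(A)$.

With $u=0$, inequality (3) yields the first claim. For the second, suppose that the event in question has probability $e^{-u}>0$, and apply (5) to it. This gives $\Delta\sqrt u/\pi\ge b(A)/1600$. ∎

### C.3 Proof of Corollary 4

Restrict to a finite index set, and represent $G_t=\mathbf v_t\cdot\mathbf g$ with $\mathbf g$ standard Gaussian. We may assume that the $\mathbf v_t$ are not all equal. Let $\mathbf a_t=n^{-1/2}(\mathbf v_t,\dots,\mathbf v_t)$, with $n$ copies. Then $\rho_\lambda(s,t)\le\lambda^2\|\mathbf v_s-\mathbf v_t\|_2^2/2$. So (6) holds with $\eta=0$ for every centered $Y$ satisfying
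$$|\varphi_{st}(\lambda)|\le e^{-\lambda^2\|\mathbf v_s-\mathbf v_t\|_2^2/2}.$$
Apply Theorem 3(i) and let $n\to\infty$. The central limit theorem, with uniformly bounded second moments, gives
$$\mathbb E\max_t\,(Y_t+h_t)\ge\mathbb E\max_t\,(G_t/350+h_t).$$

Part (ii) follows by taking $Y_t=\mathbf v_t\cdot\mathbf z$, since a convex function is an increasing limit of finite maxima of affine functions. The lower bound in part (i) follows by taking $h=0$ and exhausting the index set.

The upper bound is the comparison theorem of Talagrand (1987). It states that $\mathbb E\sup_tY_t\le C\,\mathbb E\sup_tG_t$ for every centered $Y$ with $\mathbb P[|Y_s-Y_t|>x]\le2\exp\big(-x^2/(2\,\mathbb E(G_s-G_t)^2)\big)$. Applied to $Y$ and $-Y$, it also shows that $Y$ is almost surely bounded when $\mathbb E\sup_tG_t<\infty$.

Suppose that $\mathbb E\sup_tG_t=\infty$, and fix $x>0$. If the variances of the increments are unbounded, then
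$$\mathbb P[\sup_tY_t-\inf_tY_t\le x]\le\inf_{s,t}\mathbb P[|G_s-G_t|\le x]=0 .$$
If they are bounded, the families $A$ above have bounded $\Delta$ and arbitrarily large $b(A)$. Theorem 3(ii) then shows that the same probability is zero. ∎

## Appendix D. Proof of Theorem 5

Assume $\mathbf X\ne0$. Write $N=\|\mathbf X\boldsymbol\sigma\|_q$, $M=\mathbb EN$ and $\mathbf v_t=\mu_t^{-1/q}\mathbf a_t$. For $q=\infty$, Theorem 1 and Proposition 2 give $\Psi_\infty/\pi\le M\le110\,\Psi_\infty$. We therefore assume $2\le q<\infty$.

With $S_t=(\mathbf a_t\cdot\boldsymbol\sigma)_+$, we have $\sum_{t\in T}S_t^q=N^q$. We will use the Khintchine–Kahane inequalities $(\mathbb EN^6)^{1/6}\le CM$ and $\mathbb EN^2\le2M^2$, which hold for every norm. The constant in the second is due to Latała and Oleszkiewicz (1994).

### D.1 Proof of the upper bound

Let $B=\{N\ge M/2\}$. By the Paley–Zygmund inequality, $\alpha=\mathbb P[B]\ge1/8$. On $B$, draw $\tau=t$ with probability $P_t=S_t^q/N^q$, and let $\mu$ be the law of $\tau$ given $B$. Off $B$, draw $\tau$ from $\mu$ using fresh randomness. Then $\tau\sim\mu$, and
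$$K:=I(\tau;\boldsymbol\sigma)=\alpha\,\mathbb E\big[\log(P_\tau/\mu_\tau)\,\big|\,B\big].$$

The symmetry $\boldsymbol\sigma\mapsto-\boldsymbol\sigma$ gives $\mu_{(j,+1)}=\mu_{(j,-1)}$. Thus $\sum_t\mu_t\mathbf v_t=0$, and the complement of $B$ contributes nothing to $\mathbb E[\mathbf v_\tau\cdot\boldsymbol\sigma]$. On $B$ we have $\mathbf v_\tau\cdot\boldsymbol\sigma=N(P_\tau/\mu_\tau)^{1/q}$. By Jensen's inequality,
$$\mathbb E[\mathbf v_\tau\cdot\boldsymbol\sigma]\ge\frac{\alpha M}2\,e^{K/(\alpha q)}\ge\frac M{16}\,e^{K/q}.$$
On the other hand, $\min\{K,x\}\le e^{K/q}\min\{q,x\}$ for all $x\ge0$. Proposition 2 therefore bounds the left side by $110\,e^{K/q}\,\Psi_q(\mathbf X)$. Hence $M\le1760\,\Psi_q(\mathbf X)$. ∎

### D.2 Proof of the lower bound

**Lemma 8.** *There is a universal $C_1$ such that, for every $\mu$ and every coupling of $\tau\sim\mu$ with $\boldsymbol\sigma$,*
$$\mathbb E[\mathbf v_\tau\cdot\boldsymbol\sigma]\le C_1M\Big(1+\frac{I(\tau;\boldsymbol\sigma)}q\Big).$$

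*Proof.* Put $K=I(\tau;\boldsymbol\sigma)$. Hölder's inequality and the lower bound in (1) give
$$\mathbb E\|\mathbf v_\tau\|_2^2=\sum_t\mu_t^{1-2/q}\|\mathbf a_t\|_2^2\le2\|\mathbf X^\top\|_{2,q}^2\le4M^2,\tag{12}$$
where sums over $t$ run over the support of $\mu$. By (2), $\mathbb E[\mathbf v_\tau\cdot\boldsymbol\sigma]\le2M\sqrt{2K}\le M(2+K)$. This settles the case $q\le12$, so let $q>12$.

Define $f_t(\boldsymbol\sigma)=\mathbb P[\tau=t\mid\boldsymbol\sigma]/\mu_t$. Then $\mathbb Ef_t=1$ and $\sum_t\mu_tf_t=1$. Since $x\log x\ge-1$, we also have $\sum_t\mu_t\mathbb E[f_t(\log f_t)_+]\le K+1$. Split $f_t=\sum_{n\ge0}f_{t,n}$, where
$$f_{t,0}=f_t\,1\{\log f_t\le q\},\qquad f_{t,n}=f_t\,1\{2^{n-1}q<\log f_t\le2^nq\}\quad(n\ge1).$$
By Markov's inequality,
$$\alpha_n:=\sum_t\mu_t\,\mathbb Ef_{t,n}\le2^{1-n}(1+K/q)\qquad\text{for all }n\ge0 .$$

Fix $n$ and let $\kappa=2^{-n/2}$. Let $h_t=\mathrm T_\kappa f_{t,n}\ge0$, where $\mathrm T_\kappa$ is the noise operator on the cube. This operator is self-adjoint and multiplies linear functions by $\kappa$. It satisfies Bonami's inequality $\|\mathrm T_\kappa f\|_{L_2}\le\|f\|_{L_{1+\kappa^2}}$ (O'Donnell, 2014, Chapter 9). Since $\mathbb Ef_{t,n}^{1+\kappa^2}\le e^q$, we get $\mathbb Eh_t^2\le e^{2q}$.

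Put $g_1=\sum_t\mu_th_t$ and $g_2=\sum_t\mu_th_t^2$. Then $g_1\le1$, $\mathbb Eg_1=\alpha_n$ and $\mathbb Eg_2\le e^{2q}$. Two applications of Hölder's inequality in $t$ give
$$\sum_t\mu_th_t\,\mathbf v_t\cdot\boldsymbol\sigma\le\sum_t\mu_t^{1/p}h_tS_t\le N\Big(\sum_t\mu_th_t^p\Big)^{1/p}\le Ng_1^{1-2/q}g_2^{1/q}\le Ng_1^{3/4}g_2^{1/q}.$$
Take expectations, apply Hölder's inequality with exponents $6$, $4/3$ and $12$, and use $\mathbb Eg_2^{12/q}\le(\mathbb Eg_2)^{12/q}$. We obtain
$$\sum_t\mu_t\,\mathbb E[f_{t,n}\,\mathbf v_t\cdot\boldsymbol\sigma]=\frac1\kappa\sum_t\mu_t\,\mathbb E[h_t\,\mathbf v_t\cdot\boldsymbol\sigma]\le2^{n/2}(\mathbb EN^6)^{1/6}\alpha_n^{3/4}e^2\le C\,2^{-n/4}M\Big(1+\frac Kq\Big).$$
Summing over $n$ proves the lemma. ∎

Now fix $\mu$. Let $Y_t=\mathbf v_t\cdot\boldsymbol\sigma$ and $\beta=q/(C_1M)$. Any coupling of $\tau$ with $Y$ extends to one with $\boldsymbol\sigma$ in which $\tau$ and $\boldsymbol\sigma$ are independent given $Y$, so that $I(\tau;\boldsymbol\sigma)=I(\tau;Y)$. Lemma 8 thus gives $\Phi_\beta(Y,\mu)\le C_1M$. Using (4), the bound $\mathsf R^Y_\mu\ge\mathsf Q^{A_\mu}_\mu$, and $k_\beta(\lambda)\ge1/(7\lambda^2)$ on $(0,\beta]$, we conclude that
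$$\int_0^\infty\min\{q,\mathsf Q^{A_\mu}_\mu(\lambda)\}\frac{d\lambda}{\lambda^2}\le7\,\Phi_\beta(Y,\mu)+\frac q\beta\le8C_1M .\qquad∎$$

## Appendix E. Proof of Theorem 6

### E.1 Reduction to $q=\infty$ and proof of part (i)

We use the classical max-stability of the Fréchet distribution. For $1<q<\infty$, let $\omega_j=\mathcal E_j^{-1/q}$, where the $\mathcal E_j$ are independent standard exponential variables. For a fixed $\mathbf y\ne0$, the variable $\min_j\mathcal E_j/|y_j|^q$ is exponential with rate $\|\mathbf y\|_q^q$. Hence
$$\mathbb E_\omega\max_j\omega_j|y_j|=\Gamma(1-1/q)\,\|\mathbf y\|_q .$$
The hypotheses of both parts are preserved when the $j$th row of $\mathbf X$ and the $j$th coordinate of $\mathbf y$ are multiplied by $\omega_j$. Averaging over $\omega$ therefore reduces both parts to $q=\infty$, with the same constants. The case $q=1$ follows by continuity.

Let $A$ be the family of the $2d$ signed features, so that $b(A)=\mathbb E\|\mathbf X\boldsymbol\sigma\|_\infty$. We may assume $\mathbf X\neq0$. In part (i), the process $Y_{(j,s)}=sy_j$ has the same increment laws as the Bernoulli process of $A$, and Theorem 3(i) applies. ∎

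### E.2 Proof of part (ii), lower bound

Bounded independence does not control high frequencies, so we add a little noise, in the spirit of Haramaty, Lee and Viola (2018). Let $\mathbf z$ be uniform on $[-1,1]^m$ and independent of $\boldsymbol\xi$. Put $\delta=1/1600$, $r=\lfloor k/4\rfloor$ and $Y_t=\mathbf a_t\cdot(\boldsymbol\xi+\delta\mathbf z)$.

Fix $s,t,\lambda$, and let $\mathbf u=\lambda(\mathbf a_s-\mathbf a_t)$ and $\Lambda=\sum_i\min\{1,u_i^2\}$.

Suppose that $\Lambda>r/4$. Since $|\sin x/x|\le e^{-\min\{1,x^2\}/6}$, the noise alone gives $|\varphi_{st}(\lambda)|\le e^{-\delta^2r/24}$.

Suppose that $\Lambda\le r/4$. At most $r/4$ coordinates have $|u_i|>1$. Conditionally on the signs in these coordinates, the other signs are uniform and $2r$-wise independent. Let $\mathbf u'$ be the restriction of $\mathbf u$ to the other coordinates, so that $\|\mathbf u'\|_2^2\le\Lambda$. A Taylor expansion to order $2r-1$ and Khintchine's inequality give
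$$\big|\mathbb Ee^{\mathrm i\mathbf u\cdot\boldsymbol\xi}-\mathbb Ee^{\mathrm i\mathbf u\cdot\boldsymbol\sigma}\big|\le\frac{2\,\mathbb E(\mathbf u'\cdot\boldsymbol\sigma)^{2r}}{(2r)!}\le\frac{2(\Lambda/2)^r}{r!}\le2\Big(\frac e8\Big)^r\le2e^{-r}.$$

In both cases (6) holds with $\eta=2e^{-\delta^2r/24}$. This is at most $c_0(2d)^{-2}$ when $k\ge C\log(2d)$, so Theorem 3(ii) gives $\mathbb E\max_tY_t\ge b(A)/800$. Finally, $\mathbf z$ is a conditional expectation of a uniform sign vector, so $\mathbb E\max_t\mathbf a_t\cdot\mathbf z\le b(A)$. Hence
$$\mathbb E\|\mathbf X\boldsymbol\xi\|_\infty\ge\frac{b(A)}{800}-\delta\,b(A)=\frac{b(A)}{1600}.\qquad∎$$

### E.3 Proof of part (ii), upper bound

This direction is a standard consequence of the theorem of Bednorz and Latała (2014). That theorem gives a decomposition $\mathbf a_t=\mathbf u_t+\mathbf w_t$ and sets $V_n\subset\{\mathbf w_t\}_{t\in T}$, with $|V_0|=1$ and $|V_n|\le2^{2^n}$, such that
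$$\max_t\|\mathbf u_t\|_1+\max_t\sum_{n\ge0}2^{n/2}\operatorname{dist}(\mathbf w_t,V_n)\le C\,b(A),$$
the distance being Euclidean. Let $n_1\ge1$ be the least integer with $2^{2^{n_1}}\ge2d$. We may take $V_{n_1}=\{\mathbf w_t\}_{t\in T}$.

Chain each $\mathbf w_t$ through its nearest points in $V_0,\dots,V_{n_1}$. At level $n$ there are at most $2^{2^{n+1}}$ links. Let $\Theta$ be the maximum of $|\mathbf v\cdot\boldsymbol\xi|/(2^{n/2}\|\mathbf v\|_2)$ over $1\le n\le n_1$ and over the nonzero links $\mathbf v$ of level $n$.

Since $2^{n_1+1}\le4\log_2(2d)\le k$, the moment of order $2^{n+1}$ of $\mathbf v\cdot\boldsymbol\xi$ equals that of $\mathbf v\cdot\boldsymbol\sigma$. The inequalities of Khintchine and Markov give
$$\mathbb P[\Theta>x]\le\sum_{n\ge1}\big(2\sqrt2/x\big)^{2^{n+1}},$$
so $\mathbb E\Theta\le C$. The point of $V_0$ contributes a centered term. Therefore
$$\mathbb E\|\mathbf X\boldsymbol\xi\|_\infty\le\max_t\|\mathbf u_t\|_1+C\,b(A)\,\mathbb E\Theta\le C\,b(A).\qquad∎$$
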